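\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How Many One-Bit Samples Does a Signal Set Need? Matching Guarantees for Dithered Sensing Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal from a set $\K$ is measured by $n$ random linear functionals, and each measurement is compared with $m$ thresholds drawn uniformly from $[-\lambda,\lambda]$. The finite volume property of Eamaz, Yeganegi, Needell and Soltanalian asks for order $\lambda^2\gamma^2(\K)/\rho^6$ one-bit samples to make every consistent reconstruction $\rho$-accurate, where $\gamma$ is the Gaussian complexity. For Gaussian measurements, we determine the true requirement of each individual signal set up to absolute constants, with no convexity assumption. If $\K$ is connected and $m\le\lambda/\rho$, the necessary and sufficient number of samples is $\lambda/\rho$ times the sum of the metric entropy and the normalized squared local Gaussian width at scale $\rho$. A variant covers all compact sets in the single-threshold model, and sufficiency extends to sub-gaussian measurements. When $m$ exceeds $\lambda/\rho$ by a squared logarithm, a second law gives the required $n$ for all compact sets. For $s$-sparse vectors in $\R^d$ it reads $s+s\log(ed/s)/\log(m\rho/\lambda)$. The lower bounds apply to every decoder.
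\end{abstract}

\section{Introduction}
The subject of this paper is the feasibility problem
\begin{equation}\label{feas}
\text{find}\quad \bar x\in\K\quad\text{subject to}\quad
\sgn\big(\ip{a_j}{\bar x}-\tau_j^{(\ell)}\big)=\sgn\big(\ip{a_j}{x}-\tau_j^{(\ell)}\big),\quad j\in[n],\ \ell\in[m].
\end{equation}
Here $x$ is an unknown element of a known set $\K\subset\R^d$, the $a_j$ are the rows of a sampling matrix $A$, and the $\tau_j^{(\ell)}$ are random thresholds (dithers). The data consist of $m'=mn$ signs. Typical signal sets are the following.
\begin{itemize}
\item In \emph{low-rank matrix sensing}, $\K$ consists of matrices of bounded rank and norm.
\item In \emph{compressed sensing}, $\K$ consists of sparse vectors of bounded norm.
\item With a \emph{learned signal model}, $\K$ is a manifold or the range of a generative network.
\end{itemize}
In general none of these sets is convex. We ask how large $n$ and $m$ must be for all solutions of \eqref{feas} to lie within distance $\rho$ of $x$, simultaneously for all $x\in\K$.

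\subsection{Prior Art}
Without dithering, uniform guarantees were obtained for sparse vectors in \cite{JLBB} and for general subsets of the sphere in \cite{PV}. Oymak and Recht \cite{OR} sharpened the latter with a two-term complexity, made of a covering number and a local Gaussian width.

For uniform dithers and $m=1$, the closest result to ours is due to Dirksen and Mendelson \cite[Theorem 1.5]{DM}. With sub-gaussian rows, they show that
\begin{equation}\label{dm}
m'\gtrsim\frac{\lambda}{\rho}\left(\mathcal H(\K,r)+\frac{\gamma^2\big((\K-\K)\cap\B_r(0)\big)}{\rho^2}\right),\qquad r=\frac{c\rho}{\sqrt{\log(e\lambda/\rho)}},
\end{equation}
suffices, where $\mathcal H$ is the logarithm of the covering number. This gives $m'\gtrsim\lambda\rho^{-3}\log(e\lambda/\rho)\gamma^2(\K)$ for any set. Efficient decoders with comparable rates for structured sets appear in \cite{JMPS,CY}.

Eamaz, Yeganegi, Needell and Soltanalian \cite{EYNS} allow several thresholds per measurement. Their \emph{finite volume property} (FVP) \cite[Theorem 3]{EYNS} states that the average distance from a signal to the hyperplanes is within $\epsilon$ of its mean once $m'\gtrsim\gamma^2(\K)/(\rho^2\epsilon^2)$. From it they deduce that consistent reconstruction has error at most $\rho=4\sqrt{\epsilon\lambda}$ \cite[Proposition 2]{EYNS}. The resulting sample size is
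\begin{equation}\label{source}
m'\gtrsim\lambda^2\gamma^2(\K)/\rho^6 .
\end{equation}
Their proof treats the $m'$ distances as independent, which is justified when $m=1$. For large $m$ a separate condition on $n$ is unavoidable, since thresholds cannot distinguish two signals whose difference lies in $\ker A$.

Lower bounds have been more specialized. Counting cells gives one for sparse vectors \cite{JLBB}. The bounds of \cite{DMS} concern the stronger requirement that Hamming distances approximate Euclidean distances. Chen, Mazumdar and Yuan \cite{CMY} recently obtained lower bounds for $\ell_q$ balls and related sets that are sharp up to logarithms. They place a Euclidean ball inside the signal set and choose a kernel vector in that ball.

\subsection{Motivations and Contributions of the Paper}
These results leave open whether a given set actually needs the two terms in \eqref{dm}. A general set contains no ball and no segment, so linear algebra does not produce two signals that agree in all $m'$ signs. They also leave open how far extra thresholds can replace extra measurements. Our contributions are as follows.

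\textbf{1) The sample size of an individual set.} For every connected set and every $m\le\lambda/\rho$, both terms of \eqref{dm}, taken at $r=\rho$, are necessary for Gaussian rows. They are also sufficient for sub-gaussian rows. For $m\le\lambda$, which includes $m=1$, connectedness can be dropped. Sufficiency refines the net argument of \cite{DM}. The main result is necessity.

\textbf{2) The value of sample abundance.} When $m\rho/\lambda\gtrsim\log^2(2m)$, we determine the required number of rows for arbitrary compact sets. It can be much smaller than a squared Gaussian width. Abundant thresholds reduce it to order $s$ for sparse vectors, whereas for low-rank matrices it stays at the order of the squared width.

\textbf{3) A method for finding indistinguishable signals.} We reduce a problem with $n$ rows to a problem with one row, losing only a constant factor. We then solve the one-row problem by Fourier and complex analysis. Several ingredients come from elsewhere. Adding one constraint at a time is a technique from the study of the perceptron \cite{Tcube}. Comparison with percolation on a tree follows the idea of intersection equivalence \cite{Peres}, and the tree is the ultrametric skeleton of Mendel and Naor \cite{MN}. The Fourier estimate is that of Kaufman's proof of Marstrand's projection theorem \cite{Mattila}. Iterated propagation of smallness is classical in the theory of quasi-analytic functions \cite{Koosis}.

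\subsection{Organization and Notations}
Section~\ref{model} fixes the model and the complexity parameter. Section~\ref{main} states the guarantees and applies them to structured sets. Section~\ref{tools} presents the tools behind the lower bounds, and Section~\ref{disc} lists what remains open. The longer proofs and the known results that they use are in the appendices.

\underline{\emph{Notation:}} We write $\|\cdot\|$ for the Euclidean norm, $\B_r(x)$ for a closed ball, $[n]=\{1,\dots,n\}$ and $(y)^+=\max\{y,0\}$. The symbol $|\cdot|$ denotes the cardinality of a finite set or the Lebesgue measure of a set of reals. The vector $g$ is standard Gaussian, $w(T)=\E\sup_{x\in T}\ip gx$ and $\gamma(T)=\E\sup_{x\in T}|\ip gx|$. A set is $r$-separated if its points are at mutual distances greater than $r$. The largest size of an $r$-separated subset of $T$ is $M(T,r)$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute and may change between occurrences. A subscript $K$ indicates dependence on the sub-gaussian norm $K$.

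\section{One-Bit Sensing With Multiple Thresholds}\label{model}
Throughout, $\K\subset\B_1(0)$ is compact, $0<\rho\le\diam\K$ and $\lambda\ge1$. The rows $a_1,\dots,a_n$ are i.i.d. The thresholds are i.i.d.\ uniform on $[-\lambda,\lambda]$ and independent of the rows. By \emph{Gaussian rows} we mean $a_j\sim\mathcal N(0,I_d)$.

\begin{definition}[Resolution]
Row $j$ \emph{separates} $x$ and $x'$ if one of its $m$ thresholds gives them different signs. Two signals are \emph{consistent} if no row separates them. We denote by $\mathsf F_\rho$ the event that all consistent $x,x'\in\K$ satisfy $\|x-x'\|<\rho$. For Gaussian rows, $n^\star(\rho)$ is the least $n$ with $\Pr(\mathsf F_\rho)\ge1/2$.
\end{definition}

On $\mathsf F_\rho$, every solution of \eqref{feas} has error less than $\rho$ for every $x\in\K$. This is the conclusion that the FVP is designed to deliver, and we study it directly instead of passing through average distances. If $\mathsf F_\rho$ fails, two signals at distance at least $\rho$ produce identical data. Every decoder then errs by at least $\rho/2$ on one of them.

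\begin{definition}[Complexity at a Scale]
For a nonempty bounded set $T$ and $r>0$, let
\begin{equation}\label{D}
D(T,r)=1+\log M(T,r)+\frac1{r^2}\sup_{z\in T}w^2\big(T\cap\B_r(z)\big),
\end{equation}
and let $D(\emptyset,r)=0$.
\end{definition}

This is the two-term quantity of \cite{OR,DM} at a single scale. It increases with $T$ and equals the supremum of its values on the finite subsets of $T$.

\begin{lemma}\label{basic}
For $0<r\le t$,
\[
D(T,t)\le C\,D(T,r),\qquad D(T,r)\le C(t/r)^2D(T,t),\qquad D(T,r)\le1+Cw^2(T)/r^2 .
\]
If $\emptyset\ne T\subset\B_1(0)$ and $r\le2$, then $w^2(T)\le C\,D(T,r)$.
\end{lemma}
\begin{IEEEproof}
We use facts (F1) and (F2) of Appendix~\ref{known}. A maximal $r$-separated subset is an $r$-net. Hence $T\cap\B_t(z)$ is a union of at most $M(T,r)$ sets of width at most $r\sqrt{D(T,r)}$, and (F2) gives the first inequality. The second follows by applying (F1) to each set $T\cap\B_t(z)$, with $z$ in a maximal $t$-separated subset. The third is (F1) applied to $T$. The last assertion is the first inequality with $t=2$.
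\end{IEEEproof}

\section{Finite Volume Property: Matching Guarantees for One-Bit Sensing}\label{main}
\subsection{Arbitrary Sets}
For $t>0$, let $\K^{(t)}$ be the set of $x\in\K$ for which some $x'\in\K$ satisfies $t\le\|x-x'\|\le2t$.

\begin{theorem}[Sharp Sample Size]\label{thm1}
The following statements hold.
\begin{enumerate}
\item[(a)] Let the rows be isotropic with $\|a_j\|_{\psi_2}\le K$, let $\lambda\ge C_K$, and put $p=\min\{1,m\rho/\lambda\}$. If $np\ge C_KD(\K,\rho)$, then $\Pr(\mathsf F_\rho)\ge1-e^{-c_Knp}$.
\item[(b)] Let the rows be Gaussian. If $2\rho\le t\le2\lambda/m$ and $\K^{(t)}\neq\emptyset$, then
\[
\Pr(\mathsf F_\rho)\le\frac{C\,m'\,t}{\lambda\,D(\K^{(t)},t)} .
\]
\item[(c)] Let $\lambda\ge C$. If $\K$ is connected, $\diam\K\ge4\rho$ and $m\le\lambda/\rho$, then
\begin{equation}\label{law1}
m\,n^\star(\rho)\asymp\frac\lambda\rho\,D(\K,\rho).
\end{equation}
\item[(d)] Let $\lambda\ge C$ and $m\le\lambda$. Then, for every compact $\K$,
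\[
Q(2\rho)\lesssim m\,n^\star(\rho)\lesssim Q(\rho),\qquad\text{where}\quad Q(\rho)=\sup_{t\ge\rho}\frac\lambda t\,D(\K^{(t)},t).
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app1} contains the proof. In \eqref{law1} only the product $mn$ matters, so up to $m=\lambda/\rho$ thresholds and rows are interchangeable. Unlike \cite[Theorem 3]{EYNS}, the theorem does not ask $\lambda$ to dominate the dynamic range of all the measurements.

\subsection{Sample Abundance}
Now let $m\rho\ge2\lambda$. The set of secant directions is
\[
\Ss=\left\{\frac{x-x'}{\|x-x'\|}:\ x,x'\in\K,\ \|x-x'\|\ge\rho\right\}.
\]
For $v\in\Ss$, let $t(v)$ be the least $t\ge\rho$ with $tv\in\K-\K$, and define the \emph{depth}
\[
k(v)=\lfloor\log_2(m\,t(v)/\lambda)\rfloor\ge1 .
\]
Thresholds are spaced about $\lambda/m$ apart, so $k(v)$ counts the bits with which one row measures the shortest relevant secant in direction $v$. A partition $(\Ss_k)_{k\ge1}$ of $\Ss$, with empty parts allowed, is \emph{admissible} if $k\le k(v)$ for all $v\in\Ss_k$. Put
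\begin{equation}\label{N}
N(\rho)=1+\inf_{(\Ss_k)\ \mathrm{admissible}}\ \max_{k}\ \frac{D(\Ss_k,2^{-k})}{k}.
\end{equation}

\begin{theorem}[Sharp Number of Rows Under Sample Abundance]\label{thm2}
Let the rows be Gaussian and $m\rho\ge2\lambda$.
\begin{enumerate}
\item[(a)] For every $n$, we have $\Pr(\mathsf F_\rho)\le Cn/N(\rho)$.
\item[(b)] Suppose that $\diam\K\ge2\rho$ and
\begin{equation}\label{abund}
\lambda\ge12\sqrt{\log(2m)},\qquad m\rho/\lambda\ge C\log^2(2m).
\end{equation}
If $n\ge CN(\rho)$, then $\Pr(\mathsf F_\rho)\ge1-e^{-cn}$. Consequently $n^\star(\rho)\asymp N(\rho)$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app2} contains the proof. Writing $k_{\max}=\max_vk(v)$, we have
\begin{equation}\label{sandwich}
w^2(\Ss)/k_{\max}\lesssim N(\rho)\lesssim1+w^2(\Ss).
\end{equation}
The upper estimate follows from the choice $\Ss_1=\Ss$ and Lemma~\ref{basic}. It is the bound familiar from Gordon's theorem \cite{Gordon}. For the lower estimate, take a nearly optimal partition. Lemma~\ref{basic} gives $w^2(\Ss_k)\lesssim kN(\rho)$, and (F2) bounds the width of the union. Thus abundance can lower the number of rows below $w^2(\Ss)$ by at most a factor of order $\log m$.

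\subsection{Recovery Performance}
\begin{corollary}[Arbitrary Sets]\label{cor1}
Let the rows and $\lambda$ be as in Theorem~\ref{thm1}(a). Its conclusion holds whenever
\[
n\ge C_K\,\gamma^2(\K)/\rho^2\qquad\text{and}\qquad m'\ge C_K\,\lambda\gamma^2(\K)/\rho^3 .
\]
\end{corollary}
\begin{IEEEproof}
Since $\gamma(\K)\ge w(\K)\ge c\diam\K\ge c\rho$, Lemma~\ref{basic} gives $D(\K,\rho)\lesssim\gamma^2(\K)/\rho^2$.
\end{IEEEproof}
This replaces $\lambda^2\rho^{-6}$ in \eqref{source} by $\lambda\rho^{-3}$, without the logarithm that comes from \eqref{dm}.

\begin{corollary}[Low-Rank Matrices and Sparse Signals]\label{cor2}
Let $\rho\le1/2$ and $\lambda\ge C$. Let $\K$ consist of the $n_1\times n_2$ matrices of rank at most $r\le\min\{n_1,n_2\}$ in the Frobenius unit ball, or of the vectors with at most $s\le d$ nonzero entries in the unit ball of $\R^d$. Then $n^\star(\rho)$ has the following order.
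\[
\begin{array}{c|c|c}
 & m\le\lambda/\rho & \text{under \eqref{abund}}\\ \hline
\text{low rank} & \dfrac{\lambda}{m\rho}\,r(n_1+n_2)\log\dfrac e\rho & r(n_1+n_2)\\[3mm]
\text{sparse} & \dfrac{\lambda}{m\rho}\,s\log\dfrac{ed}{s\rho} & s+\dfrac{s\log(ed/s)}{\log(m\rho/\lambda)}
\end{array}
\]
\end{corollary}
\begin{IEEEproof}
Both sets are star-shaped and have diameter $2$. For $\delta\le1/2$, the standard packing estimates give $\log M(\K,\delta)\asymp r(n_1+n_2)\log(e/\delta)$ and $\log M(\K,\delta)\asymp s\log(ed/(s\delta))$, respectively. The squared widths have order $r(n_1+n_2)$ and $s\log(ed/s)$; see \cite{CP,Ver}. Differences have rank at most $2r$, or at most $2s$ nonzero entries. Hence the entropy term dominates in $D(\K,\rho)$, and \eqref{law1} gives the first column.

For the second column, $t(v)=\rho$ for all $v$, so every depth equals $k_0=\lfloor\log_2(m\rho/\lambda)\rfloor$. The partition with $\Ss_{k_0}=\Ss$ gives the upper bounds. The sets contain unit balls of subspaces of dimensions $r\max\{n_1,n_2\}$ and $s$, and $n^\star(\rho)$ is at least that dimension. The remaining term of the sparse lower bound follows from \eqref{sandwich}.
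\end{IEEEproof}
For comparison, the sample sizes in \cite[Theorems 4 and 5]{EYNS} for these two sets scale as $\lambda^2\rho^{-4}$, up to logarithms.

\section{Analysis of the Lower Bounds: One Row at a Time}\label{tools}
Fix a finite family of pairs of distant signals. Each row discards the pairs that it separates, and we must show that some pair survives. We first introduce a measure of how rich such a family is.

Let $X$ be a finite metric space in which each point has an integer depth $k(x)\ge1$. For a sequence $h=(h_j)_{j\ge1}$ in $[0,\infty]$, define
\[
\Lambda_k(h)=\Big(\sum_{j\ge k}2^{k-j-1}\sqrt{h_j}\Big)^2,\qquad\theta_x(h)=\min_{1\le k\le k(x)}\frac{\Lambda_k(h)}k .
\]
The functional $\Lambda_k$ is a power mean of order $1/2$, so it is monotone and homogeneous of degree one. The reverse Minkowski inequality, Jensen's inequality and direct computation give
\begin{equation}\label{Lam}
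\begin{gathered}
\Lambda_k(h)+\Lambda_k(h')\le\Lambda_k(h+h')\le2\Lambda_k(h)+2\Lambda_k(h'),\\
\Lambda_k\big((j)_j\big)\le2k,\qquad\Lambda_k\big((h_{j+J})_j\big)\le4^J\Lambda_k(h).
\end{gathered}
\end{equation}
For a probability measure $\mu$, let $h^\mu_j(x)=-\log\mu(\B_{2^{-j}}(x))$. For nonempty $U\subset X$, set
\[
\Theta(U)=\sup_\mu\ \min_{x:\,\mu(\{x\})>0}\theta_x\big(h^\mu(x)\big),
\]
where $\mu$ ranges over the probability measures on $U$. Some atom has mass at least $1/|U|$, so $\Theta(U)\le\log|U|$. Equality holds when all distances and all depths equal $1$.

The next lemma connects $\Theta$ with $D$. Its first part adapts a fixed-point argument of Bednorz and Ball, reported in \cite[Lemma 3.1]{MN}.

\begin{lemma}\label{dual}
There is a probability measure $\mu$ on $U$ with $\theta_x(h^\mu(x))\le\Theta(U)$ for all $x\in U$. If $U$ is a subset of Euclidean space, it has a partition $(U_k)$ such that $k\le k(x)$ on $U_k$ and $D(U_k,2^{-k})\le Ck\,(1+\Theta(U))$.
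\end{lemma}
\begin{IEEEproof}
The sets $\{\mu:\theta_x(h^\mu(x))\le\Theta(U)\}$, for $x\in U$, are closed by lower semicontinuity. By the definition of $\Theta$, every $\mu$ belongs to the set indexed by some point of its support. By (F6), the sets have a common element $\mu$.

Assign each $x$ to a class $U_k$ with $k\le k(x)$ and $\Lambda_k(h^\mu(x))\le k\Theta(U)$. Put $r=2^{-k}$. The sequence $h^\mu(x)$ is nondecreasing, so $h^\mu_k(x)\le k\Theta(U)$ on $U_k$. Balls of radius $r$ around $2r$-separated points are disjoint, whence $\log M(U_k,2r)\le k\Theta(U)$. Also,
\[
\int_0^{4r}\sqrt{-\log\mu(\B_s(x))}\,ds\le Cr\sqrt{k\Theta(U)},\qquad x\in U_k .
\]
By (F3), $D(U_k,2r)\le1+Ck\Theta(U)$. Lemma~\ref{basic} passes from $2r$ to $r$.
\end{IEEEproof}

The first main tool says that it is enough to understand a single row.

\begin{proposition}[From One Row to Many]\label{tensor}
Let $\Rr,\Rr_1,\Rr_2,\dots$ be i.i.d.\ random subsets of $X$, and let $p>0$. Suppose that
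\begin{equation}\label{onerow}
\Pr(U\cap\Rr=\emptyset)\le p\,(1+\Theta(U))^{-2}\quad\text{for all nonempty }U\subset X .
\end{equation}
Then $\Pr(\Rr_1\cap\dots\cap\Rr_n=\emptyset)\le Cpn/(1+\Theta(X))$.
\end{proposition}
This is proved in Appendix~\ref{apptensor}. The second tool says that a rich set of directions contains one that is almost orthogonal to a Gaussian row.

\begin{proposition}[One Gaussian Row]\label{hole}
Let $U$ be a finite set of unit vectors with depths $k(v)$, and let $u\ge C$ be an integer. If $\Theta(U)>u^{16}$, then
\[
\Pr\Big(\min_{v\in U}2^{k(v)}|\ip gv|>e^{-u}\Big)\le5e^{-u}.
\]
\end{proposition}
This is proved in Appendix~\ref{apphole}. We use it in the following form.

\begin{lemma}\label{kill}
Let $U$ be a nonempty finite set of unit vectors with depths $k(v)$. To each $v\in U$ attach a pair $(x,x')$ such that $x-x'$ is parallel to $v$ and $m\|x-x'\|/\lambda\le p\,2^{k(v)}$. Assume that $p\ge1$ or that all depths equal $1$. Then one Gaussian row separates all these pairs with probability at most $Cp\exp(-c\,\Theta(U)^{1/16})$.
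\end{lemma}
\begin{IEEEproof}
Given the row $g$, a union bound over its thresholds shows that a pair is separated with probability at most
\begin{equation}\label{sep}
m\,|\ip g{x-x'}|/(2\lambda).
\end{equation}
The probability in question is therefore at most $\E\min\{1,p\zeta\}$, where $\zeta=\min_v2^{k(v)}|\ip gv|$. Put $\zeta'=\min\{1,\zeta\}$ if $p\ge1$, and $\zeta'=\zeta$ otherwise. In both cases $\min\{1,p\zeta\}\le p\zeta'$ and $\E\zeta'^2\le4$. This settles the case of bounded $\Theta(U)$. Otherwise, let $u$ be the largest integer with $u^{16}<\Theta(U)$. Proposition~\ref{hole} and the Cauchy--Schwarz inequality give $\E\zeta'\le e^{-u}+2\sqrt{5e^{-u}}$.
\end{IEEEproof}

\section{Discussion}\label{disc}
For a connected signal set and Gaussian rows, the sample size for uniform recovery is now known up to absolute constants on both sides of $m=\lambda/\rho$. Below that value, only the total number of signs matters. Well above it, additional thresholds buy at most a logarithmic factor, and \eqref{N} gives the gain for each set.

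Three limitations remain. First, our bounds are not shown to match in the transition range $1\ll m\rho/\lambda\ll\log^2m$, where the gaps between independent thresholds have uneven lengths. If the $\ell$-th threshold of each row is instead drawn uniformly from the $\ell$-th of $m$ equal subintervals, Theorem~\ref{thm2} holds with the second condition in \eqref{abund} relaxed to $m\rho/\lambda\ge C$; see the end of Appendix~\ref{app2}. Second, for disconnected sets we have matching bounds only when $m\le\lambda$ or under \eqref{abund}. Third, the lower bounds are proved only for Gaussian rows, and we do not address the computational cost of solving \eqref{feas}.

\appendices
\section{Known Results Used in the Proofs}\label{known}
Facts (F1)--(F5) are standard; see \cite{Ver,Tbook}.
\begin{enumerate}
\item[(F1)] \emph{Sudakov's inequality.} $\log M(T,r)\le Cw^2(T)/r^2$.
\item[(F2)] \emph{Unions.} If $T_1,\dots,T_M$ lie in a ball of radius $t$, Gaussian concentration gives $w(\bigcup_iT_i)\le\max_iw(T_i)+t\sqrt{2\log M}$.
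\item[(F3)] \emph{Fernique's bound.} For finite $T\subset\R^d$ and any probability measure $\mu$ on $\R^d$,
\[
w(T)\le C\max_{x\in T}\int_0^{\diam T}\sqrt{-\log\mu(\B_s(x))}\,ds .
\]
The usual statement has $\mu$ supported on $T$. Moving mass to the nearest point of $T$ costs a factor $2$.
\item[(F4)] \emph{Talagrand's comparison inequality.} If $\xi$ is a random vector with $\|\xi\|_{\psi_2}\le K$ and $0\in T\subset\B_r(0)$, then $\sup_{e\in T}|\ip\xi e|\le CK(w(T)+ur)$ with probability at least $1-2e^{-u^2}$.
\item[(F5)] \emph{Gaussian matrices.} If $A$ has $n$ Gaussian rows and $T\subset\B_r(0)$, then $\sup_{e\in T}\|Ae\|\le w(T)+r\sqrt n+ru$ with probability at least $1-e^{-u^2/2}$.
\item[(F6)] \emph{The Knaster--Kuratowski--Mazurkiewicz lemma} \cite{KKM}. Let closed subsets of a simplex be indexed by its vertices. If each face is covered by the sets indexed by the vertices of that face, then all the sets have a common point.
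\item[(F7)] \emph{Ultrametric skeletons} \cite[Theorem 1.1]{MN}. There is an absolute constant $C_0\ge1$ with the following property. For every finite metric space $(X,\mathsf d)$ with a probability measure $\mu$, there are $Y\subset X$, an ultrametric $\varrho$ on $Y$ with $\mathsf d\le\varrho\le C_0\mathsf d$, and a probability measure $\nu$ on $Y$ such that $\nu(\B_r(x))\le\mu(\B_{C_0r}(x))^{1/2}$ for all $x$ and $r$. The balls are taken in the metric $\mathsf d$.
\item[(F8)] \emph{Occupancy} \cite{DR}. When balls are thrown independently into bins, the probability that several given bins are all occupied is at most the product of their individual probabilities of being occupied.
\end{enumerate}

\section{Proof of Proposition~\ref{tensor}}\label{apptensor}
We construct an auxiliary deletion process whose lifetime is controlled by $\Theta$. Its expected lifetime then serves as a potential for the given process.

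\emph{Step 1: the auxiliary process.} Choose $\mu$ with $\theta_x(h^\mu(x))\ge\Theta(X)/2$ throughout its support. Apply (F7) to that support to obtain $Y,\varrho,\nu$. For $x\in Y$ and $j\ge1$, let $Y_j(x)$ be the closed $\varrho$-ball of radius $2^{-j}/C_0$ around $x$. These balls form nested partitions of $Y$. We regard them as the nodes at level $j$ of an infinite tree with root $Y$. Fix an integer $J$ with $2^J\ge C_0^2$. Then
\begin{equation}\label{nodes}
Y\cap\B_{2^{-j-J}}(x)\subset Y_j(x),\qquad h^\mu_j(x)\le-2\log\nu(Y_j(x)).
\end{equation}

In one \emph{round}, every node other than the root receives an independent exponential label of mean $1$. Let $e_j(x)$ be the sum of the labels of $Y_1(x),\dots,Y_j(x)$. The point $x$ survives the round if $\theta_x(e(x))\ge17$. Rounds are independent of each other and of the sets $\Rr,\Rr_i$. For $U\subset Y$, let $U_t$ be the set of points of $U$ that survive the first $t$ rounds, and put
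\[
\Phi(U)=\sum_{t\ge0}\Pr(U_t\ne\emptyset).
\]
The function $\Phi$ is monotone, $\Phi(\emptyset)=0$, and $\Phi\ge1$ on nonempty sets.

\emph{Step 2: $\Phi(U)\le C(1+\Theta(U))$ for nonempty $U\subset Y$.} Let $\mu'$ be the measure on $U$ given by Lemma~\ref{dual}, and let $t\ge1$. Let $E_j(x)$ be the sum of $e_j(x)$ over $t$ rounds. It depends on $x$ only through $Y_j(x)$, and $\E e^{E_j(x)/2}=2^{tj}$. By Markov's inequality,
\[
\Pr\big(E_j(x)>4tj-2\log\mu'(Y_j(x))\big)\le e^{-tj}\mu'(Y_j(x)).
\]
Sum over the nodes that meet $U$ and use \eqref{nodes}. With probability at least $1-2e^{-t}$,
\[
E_j(x)\le4tj+2h^{\mu'}_{j+J}(x)\quad\text{for all }x\in U,\ j\ge1 .
\]
On this event, suppose that $x\in U_t$. Choose $k\le k(x)$ with $\Lambda_k(h^{\mu'}(x))\le k\Theta(U)$. By \eqref{Lam},
\[
17tk\le\Lambda_k(E(x))\le16tk+4^{J+1}k\,\Theta(U).
\]
Hence $\Pr(U_t\ne\emptyset)\le2e^{-t}$ for all $t>4^{J+1}\Theta(U)$, which proves the claim.

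\emph{Step 3: $\Phi(Y)\ge c(1+\Theta(X))$.} Fix $t\ge1$. Give each node a new label, equal to $t$ times the smallest of its labels in the first $t$ rounds. The new labels are again independent exponentials of mean $1$. Let $e^*_j(x)$ denote their sums along paths. In each round $e(x)\ge e^*(x)/t$, so $x$ survives $t$ rounds whenever $\theta_x(e^*(x))\ge17t$.

Descend from the root as follows. Consider the children $b$ of the current node that have positive $\nu$-mass. Let $\pi_b$ be their conditional masses and $l_b$ their new labels. Move to the child that maximizes $l_b+\log\pi_b$, and let $\xi_j$ be the negative part of this maximum at level $j$. Given the previous levels, for $y\ge0$,
\[
\Pr(\xi_j>y)=\prod_b(1-\pi_be^y)^+\le\exp(-e^y)\le e^{-y}.
\]
The conditional mean of $e^{\xi_j/2}$ is thus at most $2$. Therefore $\xi_1+\dots+\xi_j\le4j$ for all $j$, except with probability at most $\sum_{j\ge1}(2e^{-2})^j<1/2$.

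Since $Y$ is finite, the descent determines a point $x\in Y$. The chosen child satisfies $-\log\pi_b\le l_b+\xi_j$. Summing along the path and using \eqref{nodes} gives $h^\mu_j(x)\le2e^*_j(x)+8j$. By \eqref{Lam},
\[
\Theta(X)/2\le4\,\theta_x(e^*(x))+32 .
\]
Hence some point of $Y$ survives $t$ rounds with probability at least $1/2$ whenever $68t\le\Theta(X)/2-32$. Together with $\Phi(Y)\ge1$, this proves the claim.

\emph{Step 4: comparison.} Let $U\subset Y$. By independence, \eqref{onerow} and Step 2,
\[
\Phi(U)-\E\,\Phi(U\cap\Rr)=\sum_{t\ge0}\Pr(U_t\ne\emptyset,\ U_t\cap\Rr=\emptyset)\le Cp\ \E\sum_{t:\,U_t\ne\emptyset}\Phi(U_t)^{-2}.
\]
Apply the Markov property at the first time when $\Phi(U_t)\le2^i$. It shows that the expected number of times $t$ with $0<\Phi(U_t)\le2^i$ is at most $2^i$. The last expectation is therefore at most $\sum_{i\ge1}2^i4^{1-i}=4$. Iterating over $n$ independent sets gives
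\[
\Phi(Y)-Cpn\le\E\,\Phi(Y\cap\Rr_1\cap\dots\cap\Rr_n)\le\Phi(Y)\Pr(\Rr_1\cap\dots\cap\Rr_n\ne\emptyset).
\]
Step 3 completes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{hole}}\label{apphole}
The Gaussian projection of a well-spread measure is nearly band-limited. If it is very small on a set that is not too thin, it must be small nearby. The following lemma quantifies this.

\begin{lemma}[Propagation of Smallness]\label{prop}
Let $r,\delta,H>0$. Let $\pi$ be a finitely supported measure on $\R^d$ of mass at most $1$, with $\pi(\B_r(x))\le e^{-H}$ for all $x$ in its support. Put
\[
F(y)=\int\big(1-|y-\ip gx|/\delta\big)^+\,d\pi(x).
\]
With probability at least $1-2e^{-H/4}$, the following holds for all $y\in\R$, $R>0$, $0<\kappa\le1/4$ and $q\ge1$. If $F\le e^{-H}$ on a subset of $[y-\kappa R,y+\kappa R]$ of measure at least $\kappa^qR$, then
\[
F(y)\le3\exp\Big(\frac{2\sqrt H\,R}{r}-\frac H{12q}\Big).
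\]
\end{lemma}
\begin{IEEEproof}
The function $(1-|\cdot|/\delta)^+$ is the characteristic function of a probability measure $\phi$, the Fej\'er law. Thus $F(y)=\int e^{i\xi y}\psi(\xi)\,d\phi(\xi)$, where $\psi(\xi)=\int e^{-i\xi\ip gx}d\pi(x)$. For $|\xi|>\Xi:=\sqrt{2H}/r$,
\[
\E|\psi(\xi)|^2=\iint e^{-\xi^2\|x-x'\|^2/2}\,d\pi(x)\,d\pi(x')\le2e^{-H}.
\]
By Markov's inequality, $\int_{|\xi|>\Xi}|\psi|\,d\phi\le e^{-H/4}$ with the stated probability. On this event, the entire function $f(z)=\int_{|\xi|\le\Xi}e^{i\xi z}\psi(\xi)\,d\phi(\xi)$ satisfies $|F-f|\le e^{-H/4}$ on $\R$. It also satisfies $|f(z)|\le e^{\Xi|\operatorname{Im}z|}$.

Let $f_1(z)=f(y+Rz)/2$ and $\Omega=\{s\in[-\kappa,\kappa]:F(y+Rs)\le e^{-H}\}$. Then $\Omega$ is compact and $|\Omega|\ge\kappa^q$. We have $|f_1|\le e^{-H/4}$ on $\Omega$ and $|f_1|\le e^{\Xi R}$ on the unit disc. Consider
\[
G(z)=\frac1{|\Omega|}\int_\Omega\log\left|\frac{1-sz}{z-s}\right|ds .
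\]
This function is continuous on the closed disc, harmonic off $\Omega$, and zero on the unit circle. Moreover $G(0)\ge\log(1/\kappa)$. Among sets of given measure, the integral of $-\log|z-s|$ is largest for an interval centered at $\operatorname{Re}z$. Hence
\[
G\le\log(4e/|\Omega|)\le3q\log(1/\kappa)=:G_0 .
\]
The function $\log|f_1|-\Xi R+HG/(4G_0)$ is subharmonic on the disc minus $\Omega$. It is nonpositive on the circle and on $\Omega$. By the maximum principle, $\log|f_1(0)|\le\Xi R-H/(12q)$. Finally, $F(y)\le2|f_1(0)|+e^{-H/4}$.
\end{IEEEproof}

We now prove the proposition. Choose $\mu$ with $\theta_v(h^\mu(v))\ge u^{16}$ on its support, and replace $U$ by that support. All numerical inequalities below hold once $u$ exceeds an absolute constant.

\emph{Step 1: a random target.} Let $g_1,g_2$ be independent standard Gaussian vectors. For each $v$, we have $|\ip{g_2}v|\in[e^{-u},u/2]$ with probability at least $1-e^{-u}$. With probability at least $1-2e^{-u}$, this holds on a set of $\mu$-mass at least $1/2$. Fix such a $g_2$. By pigeonholing, there is a signed power of two $B$, with $e^{-u}\le|B|\le u$, such that
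\[
U_0=\{v\in U:\ \ip{g_2}v/B\in(1/2,1]\}\quad\text{has}\quad\mu(U_0)\ge u^{-2}.
\]
For $v\in U_0$, put
\[
\alpha_v=B/\ip{g_2}v\in[1,2),\qquad y_v=\ip{g_1}{\alpha_vv},\qquad\eta(v)=e^{-u}2^{-k(v)-1}.
\]
The map $v\mapsto\alpha_vv$ does not decrease distances, since $\|\alpha v-\alpha'v'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|v-v'\|^2$ for unit vectors. Define the set of missed targets
\[
Z=\{y\in[-u,u]:\ |y-y_v|\ge2\eta(v)\text{ for all }v\in U_0\}.
\]
We shall prove that
\begin{equation}\label{goal}
\Pr\nolimits_{g_1}\big(|Z|>e^{-2u}\big)\le2e^{-u}.
\end{equation}
To see that this suffices, let $s$ be independent and uniform on $[0,1]$. Then $g=(g_1-sg_2)/\sqrt{1+s^2}$ is standard Gaussian. If $|Z|\le e^{-2u}$, then $Bs\in Z$ with probability at most $e^{-u}$. If $Bs\notin Z$, some $v$ satisfies $|\ip gv|\le|y_v-Bs|/\alpha_v<2\eta(v)$. The failure probabilities add up to $5e^{-u}$.

\emph{Step 2: a decreasing sequence of radii.} Put $L=u^3$ and, for $i\ge0$,
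\[
H_i=L^{i+2},\qquad\epsilon_i=\exp(-L^{i+1}),\qquad\text{so that}\quad\epsilon_i=e^{-H_i/L},\quad\epsilon_{i+1}=e^{-H_i}.
\]
Let $r_i(v)$ be the largest $r\in\{2^{-j}:j\ge1\}$ with $r\ge\epsilon_i$ and $\mu(\B_r(v))\le e^{-H_i}$. If there is no such $r$, let $r_i(v)=0$. Suppressing $v$ from the notation, define
\[
W_i=\sum_{l\ge i}r_l\sqrt{H_l},\qquad V_i=\min\{1,W_i/L^2\},\qquad\omega_i=\eta+u^2V_i^2 .
\]
The sequence $\omega_i$ is nonincreasing and at most $4u^2$. For large $i$ it equals $\eta$ for all $v$, because every point has positive mass. We claim that
\begin{equation}\label{omega}
\omega_0\ge u^2,\qquad\omega_{i+1}\ge\epsilon_i\quad(i\ge0).
\end{equation}

Write $h_j=h^\mu_j(v)$. If $H_l\le h_j<H_{l+1}$, then $2^{-j}\le r_l+\epsilon_l$. Also $\sum_{l\ge i}\epsilon_l\sqrt{H_l}\le\sqrt{\epsilon_i}$. Hence, for $k\le k(v)$,
\[
2^{1-k}u^8\sqrt k\le\sum_{j\ge k}2^{-j}\sqrt{h_j}\le2^{1-k}\sqrt{H_i}+2\sqrt L\,\big(W_i+\sqrt{\epsilon_i}\big).
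\]
Let $k_i=\lceil4H_i/u^{16}\rceil$, and note that $\sqrt{\epsilon_i}\le2^{-k_i}$. If $k_i\le k(v)$, the choice $k=k_i$ gives
\[
W_i\ge2^{-k_i}\big(u^{13/2}/2-1\big)\ge2^{1-k_i}L^2 .
\]
Since $k_0=1$, we obtain $V_0=1$. If instead $k_i>k(v)$, then $\eta\ge e^{-u}2^{-k_i}$. In both cases $\omega_i\ge e^{-u}4^{-k_i}$. As $k_{i+1}\le1+4u^{-10}L^{i+1}$, this proves \eqref{omega}.

Next put
\[
R_i=\min\{L,\ r_i\sqrt{H_i}/L\},\qquad\kappa_i=\sqrt{\omega_i}/(8u)\le1/4 .
\]
We have $V_i-V_{i+1}\le R_i/L$ and $uV_i\le\sqrt{\omega_i}$. Therefore
\begin{equation}\label{step}
\omega_i-\omega_{i+1}\le2u^2V_iR_i/L\le16\,\kappa_iR_i/u .
\end{equation}

\emph{Step 3: the good event.} At level $i$, write $\epsilon=\epsilon_i$. Sort the points $v\in U_0$ with $r_i(v)>0$ into classes according to the two values
\[
r=r_i(v),\qquad\sigma=\epsilon^3\big(\lfloor\omega_{i+1}(v)/\epsilon^3\rfloor-1\big).
\]
There are at most $\epsilon^{-4}$ classes. On each of them,
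\begin{equation}\label{sigma}
0<\omega_{i+1}(v)-2\epsilon^3\le\sigma\le\omega_{i+1}(v)-\epsilon^3 .
\end{equation}
For a class $\mathcal C$, let
\[
F_{\mathcal C}(y)=\sum_{v\in\mathcal C}\mu(\{v\})\,\big(1-|y-y_v|/\epsilon^3\big)^+ .
\]
The classes do not depend on $g_1$. Lemma~\ref{prop} applies to the image of $\mu|_{\mathcal C}$ under $v\mapsto\alpha_vv$, with radius $r$, $H=H_i$ and $\delta=\epsilon^3$. Its conclusion holds for all classes at all levels, except with probability at most $\sum_i2\epsilon_i^{-4}e^{-H_i/4}\le e^{-u}$. By the Gaussian tail bound and Markov's inequality, we also have
\begin{equation}\label{bulk}
\mu\{v\in U_0:\ |y_v|\le u^2-u\}\ge u^{-2}/2,
\end{equation}
except with probability at most $e^{-u}$. Assume that both events occur and that $|Z|>e^{-2u}$. We derive a contradiction, which proves \eqref{goal}.

\emph{Step 4: a thick subset of $Z$.} Let $a_0=\min_v\eta(v)$. Consider the finitely many half-open dyadic intervals $I\subset[-u,u)$ with $a_0/2\le|I|\le1$. Start from $Z\cap[-u,u)$. As long as one of these intervals meets the current set in a nonempty set of measure less than $4e^{-3u}|I|^2$, delete that intersection. Each interval is used at most once, so the total loss is at most $16ue^{-3u}<e^{-2u}$. The closure $Z'$ of what remains is a nonempty compact subset of $Z$. Using dyadic intervals of length in $(a/2,a]$, we obtain
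\begin{equation}\label{thick}
|Z'\cap[z-a,z+a]|\ge e^{-3u}a^2,\qquad z\in Z',\ a_0\le a\le1 .
\end{equation}

\emph{Step 5: downward induction.} We show that, for all $i\ge0$,
\begin{equation}\label{ind}
\mu\{v\in U_0:\ \dist(y_v,Z')\le\omega_i(v)\}\le\epsilon_i .
\end{equation}
For large $i$ the set is empty, because $\omega_i=\eta$ and $Z'\subset Z$. Assume \eqref{ind} at level $i+1$. Call $v\in U_0$ \emph{new} if
\[
\omega_{i+1}(v)<\dist(y_v,Z')\le\omega_i(v).
\]
A new point has $r_i(v)>0$, so it belongs to a class $\mathcal C$ with parameters $r,\sigma$. Fix such a point, and abbreviate $\epsilon_i,\omega_i(v),\kappa_i(v),R_i(v)$ to $\epsilon,\omega,\kappa,R$.

Let $\Omega$ be the closed $\sigma$-neighborhood of $Z'$. By \eqref{sigma}, any $v'$ that contributes to $F_{\mathcal C}$ at a point of $\Omega$ has $\dist(y_{v'},Z')\le\omega_{i+1}(v')$. The induction hypothesis therefore gives $F_{\mathcal C}\le\epsilon_{i+1}=e^{-H_i}$ on $\Omega$.

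We have $R\ge\epsilon$, and $\kappa\ge\sqrt\epsilon/(8u)$ by \eqref{omega}. Thus \eqref{step} and \eqref{sigma} yield
\[
\omega-\sigma\le16\kappa R/u+2\epsilon^3\le\kappa R/4 .
\]
Let $I=[y_v-\kappa R,y_v+\kappa R]$, and choose $z\in Z'$ with $|z-y_v|\le\omega$. There are two cases.
\begin{itemize}
\item If $\omega\le\kappa R/2$, then $I\supset[z-\omega,z+\omega]$. By \eqref{thick}, $|\Omega\cap I|\ge e^{-3u}\min\{1,\omega\}^2\ge e^{-3u}\kappa^4$.
\item If $\omega>\kappa R/2$, then $\sigma\ge\kappa R/4$. The interval $[z-\sigma,z+\sigma]\subset\Omega$ has length at least $\kappa R/2$ and comes within $\kappa R/4$ of $y_v$. Hence $|\Omega\cap I|\ge\kappa R/2$.
\end{itemize}
Since $R\le u^3$ and $\kappa\le1/4$, both cases give $|\Omega\cap I|\ge\kappa^{5u}R$. Lemma~\ref{prop} with $q=5u$ now yields
\[
F_{\mathcal C}(y_v)\le3\exp\Big(\frac{2H_i}L-\frac{H_i}{60u}\Big)=3\,\epsilon^{\,u^2/60-2}\le\epsilon^{10}.
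\]

Every new point has $|y_v|\le5u^2$. Cut $[-5u^2,5u^2]$ into at most $\epsilon^{-4}$ intervals of length at most $\epsilon^3/2$. If one of them contains $y_v$ for a new point $v\in\mathcal C$, then the points of $\mathcal C$ that project into it have mass at most $2F_{\mathcal C}(y_v)\le2\epsilon^{10}$. Summing over intervals and classes shows that the new points have mass at most $2\epsilon^2$. As $2\epsilon_i^2+\epsilon_{i+1}\le\epsilon_i$, the induction is complete.

Finally, $\omega_0\ge u^2$ and $\emptyset\ne Z'\subset[-u,u]$. Hence \eqref{bulk} and \eqref{ind} at $i=0$ give $u^{-2}/2\le e^{-u^3}$, a contradiction.\hfill$\square$

\section{Proof of Theorem~\ref{thm1}}\label{app1}
\subsection{Sufficiency: Part (a)}
As in \cite{DM}, we separate the points of a net with a margin. We then control the perturbation only on the separating rows, which avoids the logarithmic loss.

Let $r=c_1\rho$, where $c_1\le1/4$ depends only on $K$ and is chosen below. Take a maximal $r$-separated subset of $\K$ as a net. Fix net points $z,z'$ with $\|z-z'\|\ge\rho/2$. For a row $a$, consider the event
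\[
\mathcal E=\big\{|\ip a{z-z'}|\ge\rho/4,\ |\ip az|\le\lambda,\ |\ip a{z'}|\le\lambda\big\}.
\]
By the Paley--Zygmund inequality, the first condition has probability at least $2c_0$ for some $c_0=c_0(K)>0$. By Chebyshev's inequality, the other two fail with total probability at most $2/\lambda^2\le c_0$. Thus $\Pr(\mathcal E)\ge c_0$.

Call a row \emph{active} if $\mathcal E$ holds and one of its thresholds lies in the interval of length $\rho/12$ centered at $\ip a{z+z'}/2$. On $\mathcal E$ this interval is contained in $[-\lambda,\lambda]$. Given any $a\in\mathcal E$, the row is therefore active with probability
\[
1-\big(1-\rho/(24\lambda)\big)^m\ge p/48,
\]
and this probability does not depend on $a$. Let $I$ be the set of active rows and $k=|I|$. By Chernoff's bound, $k\ge c_Knp$ except with probability $e^{-c_Knp}$. Conditionally on $I$, the active rows are i.i.d.\ with the law of $a$ given $\mathcal E$. That law has sub-gaussian norm at most $C_K$, and its mean $\bar a$ satisfies $\|\bar a\|\le C_K$.

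Let $T=(\K\cap\B_r(z))-z$. For each choice of signs $s_j$, the vector $\sum_{j\in I}s_j(a_j-\bar a)$ has conditional sub-gaussian norm at most $C_K\sqrt k$. Apply (F4) with $u=\sqrt{2k}$ and take a union bound over the $2^k$ choices. With conditional probability at least $1-2e^{-k}$,
\begin{equation}\label{pert}
\sup_{e\in T}\sum_{j\in I}|\ip{a_j}e|\le C_K'\big(\sqrt k\,w(T)+rk\big).
\end{equation}
The same holds at $z'$. The constant $C_K'$ does not depend on $c_1$, so we may choose $c_1<1/(48C_K')$. By Lemma~\ref{basic} and the hypothesis on $np$, we have $k\ge D(\K,r)$, and hence $w(T)\le r\sqrt k$. The right side of \eqref{pert} is then less than $k\rho/24$.

Suppose that $x\in\K\cap\B_r(z)$ and $x'\in\K\cap\B_r(z')$ are consistent. Each active row has a threshold between $\ip{a_j}z$ and $\ip{a_j}{z'}$, at distance at least $\rho/12$ from both. Therefore
\[
|\ip{a_j}{x-z}|+|\ip{a_j}{x'-z'}|\ge\rho/12,\qquad j\in I .
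\]
Summing over $I$ contradicts \eqref{pert}. Every pair at distance at least $\rho$ is approximated by such a pair of net points. There are at most $e^{2D(\K,r)}$ of these, and each fails with probability at most $5e^{-c_Knp}$. A union bound proves (a), provided the constant in the hypothesis is large enough.

\subsection{Necessity: Part (b)}
In this subsection let $p=mt/\lambda\le2$ and $P_0=\Pr(\mathsf F_\rho)$. We may assume that $P_0>0$. By Lemma~\ref{basic}, it suffices to show that $D(\K^{(t)},t/2)\le Cpn/P_0$.

We apply Proposition~\ref{tensor} twice. Each time, the points of $X$ index pairs of signals at distance at least $\rho$, and $\Rr_j$ consists of the pairs that row $j$ does not separate. These sets are i.i.d., and on $\mathsf F_\rho$ their intersection is empty. Once \eqref{onerow} is verified with $Cp$ in place of $p$, we obtain
\begin{equation}\label{use}
1+\Theta(X)\le Cpn/P_0 .
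\end{equation}

\emph{The local width.} Fix $z\in\K^{(t)}$ and $z'\in\K$ with $t\le\|z-z'\|\le2t$. Let $T$ be a nonempty finite subset of $\K^{(t)}\cap\B_{t/2}(z)$. For $x\in T$ we have $\rho\le t/2\le\|x-z'\|\le5t/2$. Let $X$ be the set of directions of the vectors $x-z'$, with all depths equal to $1$. Attach to each direction one pair $(x,z')$ that produces it. Lemma~\ref{kill}, with $2p$ in place of $p$, verifies \eqref{onerow}. By Lemmas~\ref{basic} and~\ref{dual} and by \eqref{use},
\[
1+w^2(X)\le C(1+\Theta(X))\le Cpn/P_0 .
\]
Moreover,
\[
w(T)=w(T-z')\le\frac{5t}2\,\E\Big(\max_{v\in X}\ip gv\Big)^+\le\frac{5t}2\,(w(X)+1).
\]
Taking the supremum over $T$ and $z$ bounds the width term of $D(\K^{(t)},t/2)$ as required.

\emph{The entropy.} Let $X$ be a $t/2$-separated subset of $\K^{(t)}$ of maximum size. Attach to each $x\in X$ a partner $x'\in\K$ with $t\le\|x-x'\|\le2t$, and let $v_x$ be the direction of $x'-x$. For the purpose of Proposition~\ref{tensor}, set all distances and all depths in $X$ equal to $1$. Then $\Theta(U)=\log|U|$, and \eqref{use} is the desired bound on $1+\log M(\K^{(t)},t/2)$.

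It remains to verify \eqref{onerow}. Let $U\subset X$ and $H=\log|U|$. We must show that one row $g$ separates all pairs of $U$ with probability at most $Cp(1+H)^{-2}$. By \eqref{sep}, the conditional probability given $g$ is at most
\begin{equation}\label{trivial}
p\,|\ip g{v_x}|\quad\text{for any fixed }x\in U .
\end{equation}
We may therefore assume that $H$ is large.

\emph{Case 1: the directions $v_x$, $x\in U$, contain an $H^{-1/4}$-separated set $U'$ with $|U'|\ge e^{H/2}$.} Give $U'$ the Euclidean metric and depth $1$. The uniform measure on $U'$ has $h_j\ge H/2$ whenever $2^{-j}\le H^{-1/4}$. Hence $\Theta(U')\ge\sqrt H/2$. Lemma~\ref{kill} bounds the probability by $Cp\exp(-cH^{1/32})$, which is enough.

\emph{Case 2: there is no such set.} Now many pairs are nearly parallel, and we show that one of them falls into a gap between thresholds. By pigeonholing, there is a unit vector $v$ with $\|v_x-v\|\le H^{-1/4}$ for at least $e^{H/2}$ points $x\in U$. Put
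\[
H'=H^{1/4},\qquad\beta=\tfrac1{80}\log H,\qquad J=\lceil H^{1/10}\rceil,
\]
and let $U''$ consist of $\lceil e^{H'}\rceil$ of these points. Call $g$ \emph{good} if the following two conditions hold.
\begin{itemize}
\item For all $x\in U''$, we have $|\ip g{v_x}|\le\beta$.
\item The conclusion of Lemma~\ref{prop} holds for the uniform probability measure on $U''\subset\R^d$, with $r=t/2$, $\delta=t$ and $H'$ in place of $H$.
\end{itemize}
The probability that $g$ is not good is at most
\[
2e^{-(\beta-1)^2/2}+4e^{H'-\sqrt H/2}+2e^{-H'/4}\le H^{-4}.
\]
By \eqref{trivial} and the Cauchy--Schwarz inequality, such rows contribute at most $pH^{-2}$.

Let $g$ be good. We claim that $J$ of the numbers $\ip gx$, $x\in U''$, are $4t\beta$-separated. Otherwise, all these numbers lie in fewer than $J$ intervals of length $8t\beta$. The function $F$ of Lemma~\ref{prop} then vanishes outside a set of measure $10Jt\beta$. Its integral is $t$, so $F(y)\ge1/(10J\beta)$ for some $y$. Apply the lemma at $y$ with $R=40Jt\beta$, $\kappa=1/4$ and $q=1$. It gives
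\[
\frac1{10J\beta}\le3\exp\big(160J\beta\sqrt{H'}-H'/12\big).
\]
This is false for large $H$, since $J\beta=o(\sqrt{H'})$. The claim follows.

For these $J$ points, the closed intervals with endpoints $\ip gx$ and $\ip g{x'}$ have length at most $2t\beta$ and are pairwise disjoint. To separate all pairs, the row must place a threshold in each of them. This is impossible if $m<J$, so let $m\ge J$. A given threshold falls into a given interval with probability at most $p\beta/m\le2\beta/m\le1/2$. Each interval is thus occupied with probability at most $p\beta$, and empty with probability at least
\[
(1-2\beta/m)^m\ge e^{-4\beta}=H^{-1/20}.
\]
By (F8), all are occupied with probability at most $p\beta(1-H^{-1/20})^{J-1}\le pH^{-2}$. This verifies \eqref{onerow} and proves (b).

\subsection{Parts (c) and (d)}
In (c), the upper bound is part (a). Rounding $n$ up to an integer is harmless because $m\le\lambda/\rho$. For the lower bound, every $x\in\K$ is at distance at least $2\rho$ from some point of $\K$. By connectedness, it is at distance exactly $2\rho$ from some point. Thus $\K^{(2\rho)}=\K$. Apply (b) with $t=2\rho$, and then Lemma~\ref{basic}.

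In (d), $\K^{(t)}$ is empty unless $t\le2$, and $t\le2$ implies $mt\le2\lambda$. The lower bound therefore follows from (b). For the upper bound, every pair at distance at least $\rho$ has distance in $[t,2t]$ for some $t=2^i\rho$, $i\ge0$. Both of its points then lie in $\K^{(t)}$. Let $m'\ge CQ(\rho)$, and note that $\min\{1,mt/\lambda\}\ge mt/(2\lambda)$. Part (a), applied to each nonempty $\K^{(t)}$ at accuracy $t$, fails with probability at most $\exp(-cm't/\lambda)$. At the smallest such $t$ we have $m't/\lambda\ge C$, so these probabilities sum to less than $1/2$. Rounding is harmless because $Q(\rho)\ge\lambda/2\ge m/2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm2}}\label{app2}
\subsection{Necessity: Part (a)}
Assume that $P_0=\Pr(\mathsf F_\rho)>0$. Let $X\subset\Ss$ be finite, with the Euclidean metric and the depths $k(v)$. Attach to each $v$ a pair in $\K$ with difference $t(v)v$. Since $mt(v)/\lambda\le2\cdot2^{k(v)}$, Lemma~\ref{kill} applies to every subset of $X$ with $p=2$. As in Appendix~\ref{app1}, Proposition~\ref{tensor} gives $1+\Theta(X)\le Cn/P_0$. By Lemma~\ref{dual}, $X$ has an admissible partition with
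\begin{equation}\label{finite}
D(X_k,2^{-k})\le Ckn/P_0\quad\text{for all }k .
\end{equation}
The admissible partitions of $\Ss$ form the compact product space $\prod_{v\in\Ss}\{1,\dots,k(v)\}$. For each finite $X$, those whose restriction to $X$ satisfies \eqref{finite} form a nonempty closed set. By monotonicity of $D$, these sets have the finite intersection property. Some partition therefore satisfies \eqref{finite} on every finite subset, and hence on $\Ss$. Thus $N(\rho)\le Cn/P_0$.

\subsection{Sufficiency: Part (b)}
Write $N=N(\rho)$, and fix an admissible partition with $D(\Ss_k,2^{-k})\le kN$ for all $k$.

\emph{Dynamic range.} Choose $z_1,z_2\in\K$ at distance at least $2\rho$. Every point of $\K$ is at distance at least $\rho$ from one of them, so $\K\subset\{z_1,z_2\}+[0,2]\,\Ss$. Since $\Ss$ is symmetric, \eqref{sandwich} gives
\[
w(\K)\le1+2w(\Ss)\le C\sqrt{N\log(2m)}\le\lambda\sqrt n/12 .
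\]
Also $\lambda\ge12$, because $m\ge2$ under \eqref{abund}. By (F5), $\sup_{x\in\K}\|Ax\|\le\lambda\sqrt n/4$ with probability at least $1-e^{-n/2}$. On this event, each $x\in\K$ has at most $n/16$ measurements outside $[-\lambda,\lambda]$.

\emph{Gaps.} Let $\Delta=C_1\lambda\log(2m)/m$, where $C_1$ is a large absolute constant. Call a row \emph{regular} if every subinterval of $[-\lambda,\lambda]$ longer than $\Delta$ has a threshold of that row in its interior. Cut $[-\lambda,\lambda]$ into at most $m$ pieces with lengths in $[\Delta/6,\Delta/3]$. Each piece is empty with probability at most $(2m)^{-C_1/12}$, so a row is regular with probability at least $0.99$. Hence at least $7n/8$ rows are regular, except with probability $e^{-cn}$.

On these two events, let $x,x'$ be consistent with $\|x-x'\|\ge\rho$. Then $|\ip{a_j}{x-x'}|\le\Delta$ for at least $n/2$ rows. Let $v\in\Ss_k$ be the direction of $x-x'$, and put $q=m\|x-x'\|/\lambda$. We have $q\ge2^k$ and $q\ge C\log^2(2m)$. With $\epsilon=1/144$, it follows that
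\begin{equation}\label{small}
|\ip{a_j}v|\le\frac{C_1\log(2m)}q\le\frac\epsilon{\sqrt q}\le\epsilon\,2^{-k/2}\quad\text{for at least }n/2\text{ rows}.
\end{equation}

\emph{Excluding \eqref{small}.} Fix $k$ and put $r=\epsilon2^{-k}$. By Lemma~\ref{basic}, $D(\Ss_k,r)\le CkN\le nk/100$. Let $z$ belong to a maximal $r$-separated subset of $\Ss_k$. By (F5), except with probability $e^{-nk}$,
\[
\|A(v-z)\|\le4r\sqrt{nk}\quad\text{for all }v\in\Ss_k\cap\B_r(z).
\]
Then at most $n/4$ coordinates of $A(v-z)$ exceed $8r\sqrt k\le8\epsilon2^{-k/2}$ in absolute value. If such a $v$ satisfies \eqref{small}, at least $n/4$ coordinates of $Az$ are at most $9\epsilon2^{-k/2}=2^{-4-k/2}$ in absolute value. The vector $Az$ is standard Gaussian, so this has probability at most $2^n(2^{-4-k/2})^{n/4}=2^{-nk/8}$. Summing over $z$ and $k$ gives a failure probability of at most
\[
\sum_{k\ge1}e^{nk/100}\big(e^{-nk}+2^{-nk/8}\big)\le e^{-cn}.
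\]
This proves (b).

For the stratified thresholds of Section~\ref{disc}, the bound \eqref{sep} still holds, so the proof of (a) is unchanged. In (b), every row is regular with $\Delta=4\lambda/m$. The conclusion of \eqref{small} then needs only $m\rho/\lambda\ge16/\epsilon^2$.\hfill$\square$

\end{document}
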